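# On the Waiting Time for an M/G/1 Priority Queue with Impatience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letters arrive in a Poisson stream of rate $\lambda$ and are answered at rate $\mu$, in the order of independent, continuously distributed priorities. A letter is dropped when its waiting time reaches an independent patience $T$. For every patience distribution and every service distribution with finite mean, we determine the limiting waiting time $W$ of the answered letters from the solution of a coagulation equation. There is a critical rate $\lambda_c\ge\mu$, which is finite if and only if $\int_1^\infty dx/(x\,\mathbb E[T\wedge x])<\infty$. For $\lambda<\lambda_c$, $W$ has an exponential moment if the service time has one. For $\lambda\ge\lambda_c$, $W$ has infinite mean. If the service time has finite variance and $\mathbb P(T>x)$ is regularly varying with index $-\theta\in(-1,0)$, then $\lambda_c<\infty$, and for all $\lambda\ge\lambda_c$ the density of $W$ is regularly varying with index $-\alpha(\theta)$. The exponent $\alpha(\theta)$ depends on $\theta$ alone, and its range is exactly $(3/2,2)$.

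*Key words:* priority queue, impatience, waiting time, power law, coagulation equation.

## 1. Introduction and statement of the results

Oliveira and Barabási [OB] found that the response times of Darwin and Einstein have densities decaying like $x^{-\alpha}$ with $\alpha\approx3/2$, although each of them answered less than a third of his mail. As a queue, such a mailbox is supercritical: the arrival rate $\lambda$ exceeds the service rate $\mu$. Wang and Wu [WW] asked whether an everyday priority principle can produce a power law in this regime. Taking into account that old letters get abandoned, they studied the last in first out M/M/1 queue with a fixed deadline. Their limiting density carries an exponential factor unless $\lambda=\mu$, and they suggested that the two scientists ignored just enough letters to be critical.

Another everyday principle is to answer the most important letter first. If no letter is ever abandoned, it gives $\alpha=3/2$ for all $\lambda\ge\mu$; see [GL], and [FS] for the shape of the mailbox. Other exponents have been derived for heavy-tailed batches of arrivals [MKK] and for service in order of deadline [BH]. With impatience, the exact results known to us concern service ordered by arrival time, as in [BBH, WW], or a few priority classes, as in [IB]. The difficulty is that the state has to record the ages of the waiting customers. We solve the model with a continuum of priorities and arbitrary patience, and find out when it has a power law.

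Customers arrive in a Poisson process of rate $\lambda$. Service times have a distribution $B$ on $(0,\infty)$ with mean $1/\mu<\infty$. Each customer has a *rank*, uniform on $(0,\lambda)$, and a *patience* distributed as $T\in(0,\infty]$. All these variables are independent, and any other continuous rank distribution gives the same model. Service is never interrupted, and a free server takes the waiting customer of smallest rank. A customer whose waiting time reaches his patience leaves. Customer $0$ enters service at time $0$ in an otherwise empty system, and $W_n$ is the waiting time of the $n$-th customer to enter service after him. Put
$$\bar G(x)=\mathbb P(T>x),\qquad f(x)=\mathbb E[T\wedge x]=\int_0^x\bar G(y)\,dy. \tag{1.1}$$

Let $D_u\le\infty$ be the length of the first busy period when the arrival rate is $u$, and let $p_u$ be its distribution on $(0,\infty)$. Write $m(u)=\mathbb E D_u$, $\lambda_c=\sup\{u:m(u)<\infty\}$ and $\langle\varphi,\nu\rangle=\int\varphi\,d\nu$. We begin with the busy period.

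**Proposition 1.1.** *i) The family $(p_u)$ is the unique solution of*
$$\partial_up_u=(fp_u)*p_u-fp_u,\qquad p_0=B. \tag{1.2}$$

*ii) The function $1/m$ is continuous, nonincreasing, and tends to $0$ as $u\uparrow\lambda_c$. For $u<\lambda_c$,*
$$m(u)=\frac1\mu\exp\int_0^u\langle f,p_v\rangle\,dv. \tag{1.3}$$

*iii) We have*
$$\lambda_c\ \ge\ \int_{1/\mu}^\infty\frac{dx}{xf(x)}\ \ge\ \mu, \tag{1.4}$$
*and $\lambda_c<\infty$ if and only if this integral converges.*

**Theorem 1.2.** *For every $\lambda>0$, $W_n$ converges in total variation to a finite random variable $W$. It satisfies $\mathbb P(W=0)=1/(\mu m(\lambda))$ and has on $(0,\infty)$ the density*
$$h(x)=\frac{\bar G(x)}{\mu}\int_0^{\lambda\wedge\lambda_c}\frac{\mathbb P(D_u>x)}{m(u)}\,du. \tag{1.5}$$
*In particular, the law of $W$ is the same for all $\lambda\ge\lambda_c$.*

The tail of $W$ changes at $\lambda_c$, whatever the patience distribution.

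**Theorem 1.3.** *i) If $\lambda<\lambda_c$ and $B$ has an exponential moment, then so has $W$.*

*ii) If $\lambda\ge\lambda_c$, then $\mathbb EW=\infty$.*

*iii) If $B$ has second moment $b_2<\infty$, then $\mathbb P(W>x)\le2\sqrt{\mu b_2/x}$ for all $\lambda,x>0$.*

Our main theorem gives the exponent.

**Theorem 1.4.** *There is a function $\alpha:(0,1)\to\mathbb R$ with the following properties.*

*i) Suppose that $B$ has a finite second moment and $\bar G$ is regularly varying at infinity with index $-\theta$, $0<\theta<1$. Then $\mu<\lambda_c<\infty$, and for every $\lambda\ge\lambda_c$ the density $h$ is regularly varying at infinity with index $-\alpha(\theta)$.*

*ii) $\alpha$ is continuous, $\max\{3/2,1+\theta\}<\alpha(\theta)<2$, and $\alpha(\theta)=3/2+O(\theta)$ as $\theta\downarrow0$. Hence its range is $(3/2,2)$.*

**Remark 1.1.** A change of time turns (1.2) into Smoluchowski's coagulation equation with kernel $f(x)+f(y)$. We shall prove that
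$$\alpha(\theta)=1+\theta\,\langle x^{1-\theta},\nu_1^*\rangle, \tag{1.6}$$
where $\nu^*$ is the self-similar solution of unit mass for the kernel $x^{1-\theta}+y^{1-\theta}$. Thus $3-\alpha$ is the anomalous exponent of van Dongen and Ernst [DE], which dimensional analysis does not determine. We have no closed formula for it. The cases $\theta=0$ and $\theta=1$ are covered by Theorems 1.2 and 1.3 only.

**Remark 1.2.** For the constant deadline $T<\infty$ of [WW], the solution is explicit. Here $\lambda_c=\infty$, and on $(0,T]$ the measure $p_u$ agrees with the law of the classical busy period $D_u^0$. Therefore
$$h(x)=\int_0^\lambda\mathbb P(D^0_u>x)\exp\Big(-\int_0^u\mathbb E[D_v^0\wedge T]\,dv\Big)du,\qquad 0<x<T.$$
For exponential service, $D^0_u$ has the possibly defective density $\sqrt{\mu/u}\,x^{-1}e^{-(u+\mu)x}I_1(2x\sqrt{u\mu})$, where $I_1$ is the modified Bessel function.

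**Remark 1.3.** For $T=\infty$, (1.2) expresses the known link between parking and additive coalescence [CL]. Closed equations for coalescing intervals also appear in [FMRT, BPSS]. For the kernel of Remark 1.1, Fournier and Laurençot [FL1, FL2] constructed self-similar solutions and proved bounds equivalent to the strict inequalities in Theorem 1.4 ii). Cañizo and Mischler [CM] proved uniqueness among profiles with the same mass and the same exponent. We need a stronger uniqueness statement and prove it as Lemma 2.4.

These results suggest another reading of [OB]. A correspondent who sorts by importance and forgets slowly needs no tuning, since all arrival rates above $\lambda_c$ give the same power law. Overload alone is not enough: if $\bar G(x)\asymp x^{-1}(\log x)^a$, then $\lambda_c<\infty$ exactly when $a>0$. Within the family of Theorem 1.4, an exponent close to $3/2$ means that $\theta$ is close to $0$, so that unanswered letters are given up very slowly.

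## 2. Proofs

Delete the idle periods from the time axis, together with the arrivals that end them. Since the arrival stream has no memory, two independent objects remain. One is the renewal process $0=S_0<S_1<\cdots$ of service epochs, with step law $B$. The other is the Poisson process of customers who have to wait. At $S_n$ the waiting customer of smallest rank is removed and $W_n$ is his age. If nobody is waiting, $W_n=0$.

Let the ranks range over $(0,\infty)$, with unit intensity in (arrival time, rank). The customers of rank at most $u$ are unaffected by the others, and they form the system with arrival rate $u$. Call $n$, or $S_n$, *$u$-free* if none of them is waiting at $S_n$. If $K_u$ is the first positive $u$-free index, then $D_u=S_{K_u}$, which is nondecreasing in $u$. The gaps in index and time between successive $u$-free epochs are independent copies of $(K_u,D_u)$.

*Proof of i) of Proposition 1.1.* Fix $R$ and raise $u$ to $u+\varepsilon$. Outside an event of probability $O(\varepsilon^2)$, at most one new customer arrives in $[0,R]$. When $D_u\le R$, a new customer is present at time $D_u$ with conditional probability $\varepsilon f(D_u)+O(\varepsilon^2)$. He is then served, and the busy period is prolonged to the next $u$-free epoch, that is, by an independent copy of $D_u$. This gives (1.2) on $(0,R]$ in total variation norm. On $(0,R]$, (1.2) is an ordinary differential equation in the space of finite signed measures with a locally Lipschitz right side. Uniqueness follows. $\square$

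*Proof of ii) of Proposition 1.1.* Put $\Psi_u(q)=1-\langle e^{-qx},p_u\rangle$ for $q>0$. By (1.2) and $f(x)\le x$,
$$\partial_u\log\Psi_u(q)=\langle fe^{-qx},p_u\rangle\in[0,\Psi_u(q)/q]. \tag{2.1}$$
So $q/\Psi_u(q)$ is nonincreasing and 1-Lipschitz in $u$. The same holds for its limit $1/m(u)$ as $q\downarrow0$. Monotone convergence in (2.1) gives (1.3). If $\lambda_c<\infty$, then $1/m(\lambda_c)=0$ by continuity. If $\lambda_c=\infty$, use (1.3) and $\langle f,p_v\rangle\ge\langle f,B\rangle>0$. $\square$

*Proof of iii) of Proposition 1.1.* By (1.3) and Jensen's inequality, $m'\le mf(m)$. This gives (1.4).

Now suppose that the integral converges, so that $\sum_k1/f_k<\infty$ with $f_k=f(2^k)$. Let $X_u$ be the Markov process with $X_0\sim B$ which at time $u$ jumps at rate $f(X_u)$, by an independent copy of $D_u$. It stays at $\infty$ after an explosion or an infinite jump. On each $(0,R]$ its law $r_u$ solves the linear equation $\partial_ur=(fr)*p_u-fr$. Hence $X_u$ is distributed as $D_u$.

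Clearly $X_u\to\infty$ as $u\to\infty$. Choose $u_1$ with $\mathbb P(X_{u_1}<2)\le1/4$, and put
$$u_{k+1}-u_k=\frac{A}{k^2}\sum_{l\le k}\frac{l}{f_l},$$
where $A$ is so large that $\varepsilon:=\mathbb P(\mathrm{Poisson}(A/16)\le1)\le1/9$. Then $u_\infty=\lim u_k<\infty$, and $f_j(u_{i+1}-u_i)\ge A/8$ for $j\le i\le2j$.

We show by induction that $E_k=\{X_{u_k}\ge2^k\}$ has probability at least $1/2$. Assume this up to $k$, and let $j\le i\le k\wedge2j$. On $E_j$, jumps of size at least $2^i$ occur during $(u_i,u_{i+1}]$ at rate at least $f_j/2$, and two of them force $E_{i+1}$. So on $E_j$, given the past at $u_i$, the event $E_{i+1}$ fails with probability at most $\varepsilon$. Decomposing according to the last $j\le k$ for which $E_j$ holds, we get
$$\mathbb P(E_{k+1}^c)\le\frac14+\sum_{j=1}^k\varepsilon^{1+j\wedge(k-j)}\le\frac14+\frac{2\varepsilon}{1-\varepsilon}\le\frac12 .$$
Thus $\mathbb P(D_{u_\infty}=\infty)\ge1/2$ and $\lambda_c\le u_\infty$. $\square$

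*Proof of Theorem 1.2.* Insert a customer of rank $u$ at time $S_n-x>0$. He is served at $S_n$ exactly when his patience exceeds $x$, $n$ is $u$-free, and the preceding $u$-free epoch is earlier than $S_n-x$. By Mecke's formula, $W_n$ has on $(0,\infty)$ the density
$$\bar G(x)\int_0^\lambda\sum_{k=1}^n\mathbb P(n-k\text{ is }u\text{-free})\,\mathbb P(K_u=k,\ D_u>x)\,du,$$
and $\mathbb P(W_n=0)=\mathbb P(n\text{ is }\lambda\text{-free})$. Since $\mathbb P(K_u=1)>0$, the renewal theorem and Wald's identity give
$$\mathbb P(n\text{ is }u\text{-free})\to1/\mathbb EK_u=1/(\mu m(u)),$$
also when $m(u)=\infty$. By dominated convergence, the density and the atom converge to the stated limits. By (1.3), $(1/m)'=-\langle f,p_u\rangle/m$, so ii) of Proposition 1.1 shows that the limit has total mass one. Scheffé's lemma completes the proof. $\square$

We now change time. Let $t(u)=\int_0^um(v)\,dv$. Since $t(u)\ge\log(\mu m(u))$, it maps $[0,\lambda_c)$ onto $[0,\infty)$. Set $t(\lambda)=\infty$ for $\lambda\ge\lambda_c$. For $t=t(u)$ put
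$$\nu_t=p_u/m(u),\qquad n(t)=\langle1,\nu_t\rangle=1/m(u),\qquad M(t)=\langle f,\nu_t\rangle.$$
With $\Delta\varphi(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y)$, equations (1.2), (1.3) and (1.5) become
$$\frac d{dt}\langle\varphi,\nu_t\rangle=\iint\frac{f(x)+f(y)}2\,\Delta\varphi(x,y)\,\nu_t(dx)\nu_t(dy), \tag{2.2}$$
$$n'=-nM,\qquad \mu h(x)=\bar G(x)\int_0^{t(\lambda)}n(t)\,\nu_t(x,\infty)\,dt. \tag{2.3}$$
By symmetry, $(f(x)+f(y))/2$ may be replaced by $f(x)$ in (2.2).

We shall use (2.2) for any *rate* $f$, meaning a continuous concave function on $[0,\infty)$ which vanishes at $0$ and is positive elsewhere. A *solution* is a family of measures on $(0,\infty)$ with mass $\langle x,\nu_t\rangle=1$ and locally bounded $M$, which satisfies the integrated form of (2.2) for bounded Lipschitz $\varphi$ with $\varphi(0)=0$. For such $\varphi$ we have $|\Delta\varphi|\le C(x\wedge y\wedge1)$, so the integrand is bounded by $Cf(x)f(y)$.

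By dominated convergence, (2.2) extends to concave $\varphi$ with $0\le\varphi\le Cf$. For these, $-\varphi(x\wedge y)\le\Delta\varphi\le0$, so $\langle\varphi,\nu_t\rangle$ is nonincreasing. It also holds for linear $\varphi$, and hence, by truncating $\varphi''$ and monotone convergence, for convex $\varphi$ with $\varphi(0)=\varphi'(0)=0$.

Write $M_r=\langle x^r,\nu_t\rangle$ and, as in [MP], $\Phi_t(q)=\langle1-e^{-qx},\nu_t\rangle$. Put $P_t(q)=\langle fe^{-qx},\nu_t\rangle$. Primes on functions of $q$ denote $q$-derivatives. From (2.2),
$$\partial_t\log\Phi_t(q)=P_t(q)-M(t)\in[-qf(1/q),\,0]. \tag{2.4}$$
Let $\varphi_R''=2\cdot1_{[0,R]}$ and $\varphi_R(0)=\varphi_R'(0)=0$. Then $\Delta\varphi_R\le2(x\wedge R)y$, and Jensen's inequality gives $\frac d{dt}\langle\varphi_R,\nu_t\rangle\le2f(\langle\varphi_R,\nu_t\rangle)$. So a finite second moment stays finite, and
$$M_2'=2\langle xf,\nu_t\rangle\le2f(M_2). \tag{2.5}$$

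*Proof of Theorem 1.3.* i) Let $u\le\lambda$ and $s<1/m(\lambda)$. If none of the first $k$ positive $u$-free epochs is $(u+s)$-free, then at least $k$ customers with ranks in $(u,u+s]$ have arrived by the $k$-th of them. So $D_{u+s}$ is at most the busy period of an ordinary M/G/1 queue with arrival rate $s$ and service law $p_u$. That queue is stable, so its busy period has an exponential moment if $p_u$ has one. After finitely many such steps, $D_\lambda$ has an exponential moment. Finally, $h(x)\le\lambda\mathbb P(D_\lambda>x)$.

ii) Put $F(x)=\int_0^xz\bar G(z)\,dz$. Then $F(2x)\le4F(x)$ and $\mu\mathbb EW=\int_0^\infty n\langle F,\nu_t\rangle\,dt$. Let $y\le s$ and $r=f(s)/f(y)$. Since $z/f(z)$ is nondecreasing,
$$F(s)\ge\frac y{f(y)}\int_y^sf\bar G\,dz=yf(s)\,\frac{r-r^{-1}}2\ge yf(s)\log r .$$
For $R>1$ let $l(x)=\log f((x\vee1)\wedge R)$ and $\varphi(x)=x(l(x)-l(R))$. The last inequality, with $s=x+y$, gives
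$$f(x)\Delta\varphi(x,y)\le2F(x+y)\le8(F(x)+F(y)).$$
As $\varphi$ is bounded and $n(t)\to0$, integration of (2.2) yields $16\mu\,\mathbb EW\ge\langle x(l(R)-l(x)),\nu_0\rangle$. The right side tends to infinity with $R$, because $f$ is unbounded by (1.4).

iii) Chebyshev's correlation inequality for the probability $x\nu_t(dx)$ gives $\langle xf,\nu_t\rangle\le MM_2$. By (2.3) and (2.5), $n^2M_2$ is therefore nonincreasing. Thus $n\le KM_2^{-1/2}$ with $K=\mu\sqrt{\mu b_2}$. We may assume $x>M_2(0)=\mu b_2$. Since $M_2\ge1/n\to\infty$, there is $s$ with $M_2(s)=x$. Then
$$\mu\mathbb P(W>x)\le\int_0^\infty n\langle f1_{(x,\infty)},\nu_t\rangle\,dt\le\frac1{2x}\int_0^sn\,dM_2+n(s)\le\frac{2K}{\sqrt x}.\qquad\square$$

For Theorem 1.4 we need the decay of $n$, and so the limit of $tM(t)$. We first prove four lemmas. Put $\tau_b=b/f(b)$.

**Lemma 2.1.** *Suppose that, for some $c>0$,*
$$(1+c)f(x)\le f(2x)\le(2-c)f(x)\qquad\text{for all }x\ge b. \tag{2.6}$$
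*Let $\nu$ be a solution on $[0,\infty)$ with $M(t)\le C_0/t$ and $\int_{(0,b]}x\,\nu_0(dx)\ge1/2$. There are $\sigma>1$ and $C$, depending only on $c$ and $C_0$, such that*
$$\langle\varphi,\nu_t\rangle\le C(\tau_b/t)^\sigma\langle\varphi,\nu_0\rangle$$
*for every concave $\varphi\ge0$ which is constant on $[b,\infty)$ and bounded by a multiple of $f$.*

*Proof.* Let $a=2^kb$ with $k\ge1$, and let $g(x)=f(x)\wedge(x/\tau_a)$ and $\kappa=1-c/4$. We claim that, for $y\le x$,
$$-\tfrac12(f(x)+f(y))\Delta g(x,y)\le\kappa g(x)g(y).$$
There are three cases.

- If $x\ge a$ and $y\le x/2$, then $(f(x)+f(y))/2\le\kappa f(x)$ and $-\Delta g\le g(y)$.
- If $x\ge a$ and $y>x/2$, then $f(x+y)-f(x)\ge cf(x)/2$, so $-\Delta g\le(1-c/2)g(y)$.
- If $x<a$, then $-\Delta g\le(1-c)f(a)\big(\frac{x+y}a-1\big)^+\le(1-c)f(a)xy/a^2$.

This proves the claim. As $\langle g,\nu_0\rangle\ge1/(2\tau_a)$, we obtain $\langle g,\nu_t\rangle\ge1/(\kappa t+2\tau_a)$. On $(0,b)$ we have $g\le(\tau_b/\tau_a)f\le(1-c/2)^kf$. Hence
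$$\langle f1_{[b,\infty)},\nu_t\rangle\ge\frac1{\kappa t+2^{k+1}\tau_b}-\frac{(1-c/2)^kC_0}t .$$
Fix $\sigma\in(1,1/\kappa)$ and then a large $k$. The right side is at least $\sigma/t$ for $t\ge C\tau_b$. Finally, $\Delta\varphi\le0$, and $\Delta\varphi(x,y)=-\varphi(y)$ for $x\ge b$. So $\langle\varphi,\nu_t\rangle$ never increases, and it decays at relative rate at least $\sigma/t$ for $t\ge C\tau_b$. $\square$

From now on $0<\theta<1$, $\gamma=1-\theta$ and $L=L(t)=t^{1/\theta}$.

**Lemma 2.2.** *Let $f_k$ be rates converging locally uniformly to $x^\gamma$. Let $\nu^k$ be solutions for $f_k$ on $(t_0,\infty)$ with $M^k(t)\le C/(t-t_0)$. Suppose that $\Phi^k_{t_0+}\to\phi$ pointwise, where $\phi(q)/q\to1$ as $q\downarrow0$. Then, along a subsequence, $x\nu_t^k\to x\nu_t$ weakly on $(0,\infty)$ for all $t>t_0$, and $\Phi^k\to\Phi$ locally uniformly in $(t,q)$. The limit is a solution for $x^\gamma$ with $\Phi_{t_0+}=\phi$.*

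*Proof.* By (2.4) and $0\le\Phi'\le1$, the $\Phi^k$ are locally equi-Lipschitz, so a subsequence converges. Also by (2.4),
$$\Phi^k_{t_0+}(q)\,e^{-(t-t_0)qf_k(1/q)}\le\Phi_t^k(q)\le\Phi^k_{t_0+}(q).$$
This gives the initial condition and the tightness of $x\nu^k_t$ at infinity. The mass in $(0,\varepsilon)$ is at most $M^k\varepsilon/f_k(\varepsilon)$, which gives tightness at zero. In (2.2), the region $x\wedge y<\varepsilon$ contributes at most $C(M^k)^2\varepsilon/f_k(\varepsilon)$, and the region $x\vee y>1/\varepsilon$ at most $C\varepsilon f_k(1/\varepsilon)$. So we may pass to the limit. $\square$

If $\nu$ is a solution for $f$, then
$$\langle\varphi,\nu_t^{(R)}\rangle=R\,\langle\varphi(\cdot/R),\nu_{\tau_Rt}\rangle \tag{2.7}$$
defines a solution for $f_R(x)=f(Rx)/f(R)$.

In the next two lemmas $f=x^\gamma$. Then $M'\le-\frac12(2-2^\gamma)M^2$, so Lemma 2.1 applies from any starting time, with $c$ and $C_0$ depending only on $\gamma$. Fix $\beta\in(0,\gamma)$ with $1-\beta<\sigma\theta$. We have $P=\mathcal D\Phi$, where
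$$\mathcal Dg(q)=\int_q^\infty(g(y)-g(q))\,\pi(y-q)\,dy,\qquad\pi(r)=\frac{\gamma\,r^{-1-\gamma}}{\Gamma(1-\gamma)}.$$
Put $\ell=P/|P'|$. A *dust solution* is a solution on $(0,\infty)$ with $\Phi_{0+}(q)=q$, that is, $x\nu_t\to\delta_0$ as $t\downarrow0$. Dust solutions are preserved by (2.7). We shall use the bounds
$$M_2(t)\le AL,\qquad M_\beta(t)\le AL^{\beta-1}. \tag{2.8}$$
After rescaling to $L=1$, they imply, with positive constants depending only on $A$ and $\gamma$,
$$\nu_t[c,1/c]\ge c,\qquad c(q\wedge1)\le\Phi(q)\le C(q\wedge q^\beta),\qquad P(q)\le C(1\wedge q^{\beta-\gamma}). \tag{2.9}$$
They also make $\Phi$ and its $q$-derivatives continuously differentiable in $t$, by (2.4).

**Lemma 2.3.** *i) Dust solutions satisfy (2.8) for all $t>0$, with $A=A(\gamma)$.*

*ii) A solution satisfying (2.8) at a time $t_0>0$ satisfies it at all later times, with a constant depending only on $A$ and $\gamma$.*

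*iii) Two solutions on $(t_0,\infty)$, $t_0>0$, which satisfy (2.8) and have the same $\Phi_{t_0+}$ are equal.*

*iv) Dust solutions satisfy $\ell_t(q)\le C(q+1/L)$, with $C=C(\gamma)$.*

*Proof.* i) Since $\langle\varphi_R,\nu_t\rangle\to0$ as $t\downarrow0$, the argument for (2.5) gives $M_2\le(2\theta t)^{1/\theta}$. Lemma 2.1, started at a time tending to $0$, gives $\langle x\wedge a,\nu_t\rangle\le1\wedge C(a/L)^{\sigma\theta}$. Now use
$$x^\beta=\beta(1-\beta)\int_0^\infty(x\wedge a)\,a^{\beta-2}\,da.$$

ii) For $M_2$ use (2.5). As $M_\beta$ is nonincreasing, we may assume $t\ge2t_0$. At least half of the mass of $\nu_{t_0}$ lies below $b_0=2AL(t_0)$. So Lemma 2.1 gives
$$\langle x\wedge a,\nu_t\rangle\le C\big((a\vee b_0)/L\big)^{\sigma\theta}\langle x\wedge a,\nu_{t_0}\rangle.$$
In the integral for $M_\beta$, the range $a\le b_0$ contributes at most $C(b_0/L)^{\sigma\theta}M_\beta(t_0)\le CL^{\beta-1}$. The range $a>b_0$ is treated as in i).

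iii) A general uniqueness theorem is in [FL3]; here is a direct proof. Put $\Psi=\Phi\exp\int_{t_0}^tM$ and $du=dt/\Psi'(0+)$. Then $\partial_u\Psi=\Psi\mathcal D\Psi$. The difference $d=\Psi-\tilde\Psi$ of two solutions satisfies $\partial_ud=\Psi\mathcal Dd+d\,\mathcal D\tilde\Psi$.

Fix $q_0>0$, $\beta<\beta'<\gamma$ and a compact interval of $u$ on which both are defined. For $q\ge q_0$ we have $|d|\le Cq^\beta$, $\mathcal D\tilde\Psi\le C$ and $\Psi\mathcal Dq^{\beta'}\le Cq^{\beta'}$. Hence, for $\varepsilon>0$, neither $d$ nor $-d$ can have a first contact with $\varepsilon e^{3Cu}q^{\beta'}$. So $\Psi=\tilde\Psi$, and $\Psi$ determines both $t$ and $\Phi$.

iv) For $qL\le1$ use (2.9). Otherwise rescale so that $q=1$ and $t>1$. Put $E(s)=\exp\int_1^sM$, $\Psi_s=E(s)\Phi_s$ and $J_r=E(t)\langle x^re^{-x},\nu_t\rangle$. We must bound $J_\gamma/J_{1+\gamma}$.

Since $\partial_s\log\Psi_s(y)=P_s(y)\le Cs^{-1}(yL(s))^{\beta-\gamma}$, we have $\Psi_t(y)\le Cy^\beta$ for $y\ge1$. By concavity, $J_\gamma=\mathcal D\Psi_t(1)\le C$. Hölder's inequality gives $J_1\le J_\gamma^\gamma J_{1+\gamma}^\theta$, so it remains to bound $J_1=\Psi_t'(1)$ from below.

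From $x^{1+\gamma}\le x+x^2$ we get $\partial_s\Psi'\ge\Psi P'\ge-\Phi(\Psi'-\Psi'')$. Solve $\dot y=-\Phi_s(y)$ on $[1,t]$ with $y(t)=1$. Then $\frac d{ds}\log\Psi'_s(y(s))\ge\dot y$. Moreover $|\dot y|\le AL(s)^{\beta-1}y$, and $L^{\beta-1}$ is integrable on $[1,\infty)$. Thus $y(1)\le C$ and $J_1\ge e^{-C}\Phi_1'(C)\ge c$. $\square$

The next lemma is the key step. Its second step is in the spirit of intersection comparison for parabolic equations [AA]. Its third and fourth steps are an analytic form of Harris' ergodic theorem [HM].

**Lemma 2.4.** *There is exactly one dust solution $\nu^*$. It is self-similar: $\langle\varphi,\nu^*_t\rangle=L^{-1}\langle\varphi(L\,\cdot),\nu_1^*\rangle$.*

*Proof.* On $[\varepsilon,\infty)$ the rate $x^\gamma$ equals $x^\gamma\wedge\varepsilon^{-\theta}x$, which is a constant multiple of a function of the form (1.1). So the queue provides a solution from any initial measure of unit mass on $[\varepsilon,\infty)$. Rescaling it by (2.7) and using Lemma 2.2, we obtain a dust solution. Self-similarity will follow from uniqueness. Let $\nu^0,\nu^1$ be dust solutions.

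*Step 1: interpolation.* Fix a small $t_0>0$ and then a small $\varepsilon>0$. Restrict $\nu^i_{t_0}$ to $[\varepsilon,\infty)$ and multiply by a constant in $[1,2]$ to get a measure $\rho^i$ of unit mass. For $\omega\in[0,1]$, consider the solution started at time $t_0$ from $\rho^\omega=(1-\omega)\rho^0+\omega\rho^1$. It has the form $p_u/m(u)$, where $p_u$ solves (1.2) with $f=x^\gamma$ and $p_0=\rho^\omega/\langle1,\rho^\omega\rangle$. By Lemma 2.3 it satisfies (2.8), uniformly in $t_0,\varepsilon,\omega$. The constants $c,C$ below are uniform in the same sense.

On each $(0,R]$, $p_u$ is smooth in $(\omega,u)$, and $\dot p=\partial_\omega p$ solves
$$\partial_u\dot p=-f\dot p+(f\dot p)*p+(fp)*\dot p.$$
In the total variation norm with weight $e^{-qx}$, the damping by the first term absorbs the second, because $\|p\|\le1$. So $\|\dot p_u\|\le\|\dot p_0\|\exp(u\sup_xx^\gamma e^{-qx})$, uniformly in $R$, for every $q>0$. Consequently $\Psi=1-\langle e^{-qx},p_u\rangle=m\Phi$ and its $q$-derivatives are $C^1$ in $(\omega,u)$. Define
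$$\delta=\partial_\omega\log\Psi\quad(u\text{ fixed}),\qquad Z=\delta+\ell\,\delta'.$$
Since $\ell\le1/\varepsilon$, for fixed $t_0,\varepsilon,\omega$ the function $Z$ is bounded on $q\ge1$, $t_0\le t\le1$.

Fix $0<\eta<\beta\wedge(\gamma-\beta)$ and let $0<\omega<1$. We claim that at time $t_0$, for a number $z_0$ independent of $q$,
$$|Z(q)-z_0|\le C_\omega\big(1+(qL)^\eta\big),\qquad C_\omega=C\,(\omega(1-\omega))^{\eta/\beta-1}. \tag{2.10}$$
Rescale to $L(t_0)=1$. The number $1/\ell(q)$ is the mean of the probability proportional to $x^\gamma e^{-qx}\rho^\omega(dx)$. Truncation increases this mean and mixing averages it. So $\ell\le C(1+q)$ by iv) of Lemma 2.3.

Next, $\delta-z_0=(\Phi^1-\Phi^0)/\Phi^\omega$, where $\Phi^\omega$ is the transform of $\rho^\omega$. For $q\le1$, this ratio and its derivative are bounded, because $\Phi^i/q\in[c,1]$ and $|(\Phi^i/q)'|\le M_2/2$. For $q\ge1$, the inequality $q\Phi'\le\Phi$ gives
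$$|\delta-z_0|+q|\delta'|\le3\,\frac{\Phi^0+\Phi^1}{\Phi^\omega}\le C\min\Big\{q^\beta,\frac1{\omega(1-\omega)}\Big\}.$$
This proves (2.10).

*Step 2: an equation for $Z$.* Let $Q=\mathcal D\Psi=mP$. From $\partial_u\Psi=\Psi Q$ we get
$$\partial_u\delta=\mathcal D(\Psi\delta),\qquad\partial_uQ=\mathcal D(\Psi Q).$$
Fix $q$, put $b=\delta'(q)/Q'(q)$, and let $g(y)=\delta(y)-bQ(y)-Z(q)$. Then $g(q)=g'(q)=0$. Since $(\delta/Q)'=Z\cdot(1/Q)'$,
$$g(y)=P(y)\int_q^y\big(Z(z)-Z(q)\big)(1/P)'(z)\,dz. \tag{2.11}$$
Differentiating $Z=\delta-\delta'Q/Q'$ gives $\partial_uZ(q)=H(q)+\ell(q)H'(q)$, where
$$H=\partial_u\delta-b\,\partial_uQ=\mathcal D(\Psi g)+Z(q)Q.$$
The last term contributes nothing, because $Q+\ell Q'=0$. An integration by parts, using $g(q)=g'(q)=0$, leaves
$$\partial_uZ(q)=\int_q^\infty\Psi(y)g(y)\big[\pi(y-q)+\ell(q)|\pi'(y-q)|\big]dy.$$
We insert (2.11) and use $\partial_t=m^{-1}\partial_u$ to obtain
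$$\partial_tZ(q)=\mathcal LZ(q):=\int_q^\infty\big(Z(z)-Z(q)\big)k(q,z)\,dz, \tag{2.12}$$
$$k(q,z)=(1/P)'(z)\int_z^\infty\Phi(y)P(y)\big[\pi(y-q)+\ell(q)|\pi'(y-q)|\big]dy .$$
The kernel is positive because $P$ is decreasing.

*Step 3: two estimates.* We have $k(q,z)\ge k_0(z):=(1/P)'(z)\int_z^\infty\Phi P\pi\,dy$. We claim that, for every $R\ge1$,
$$t\int_{R/L}^\infty k_0\,dz\ge c(R)>0,\qquad t\,\mathcal L\big[(qL)^\eta\big]\le C_1. \tag{2.13}$$
By scaling we may take $t=L=1$. The first integral equals $\int_R^\infty\Phi(y)\pi(y)(1-P(y)/P(R))\,dy$, which is bounded below by (2.9).

For the second estimate, convexity of $P$ gives
$$P(y)\int_q^y(z^\eta-q^\eta)(1/P)'\,dz\le(y^\eta-q^\eta)\Big(1-\frac{P(y)}{P(q)}\Big)\le(y^\eta-q^\eta)\Big(1\wedge\frac{y-q}{\ell(q)}\Big).$$
Since $|\pi'(r)|=(1+\gamma)\pi(r)/r$,
$$\mathcal L[q^\eta]\le C\int_q^\infty(y\wedge y^\beta)(y^\eta-q^\eta)(y-q)^{-1-\gamma}\,dy.$$
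For $q\ge1$ this is $Cq^{\beta+\eta-\gamma}\le C$. For $q\le1$ it is bounded as well: on $y\le2$ use $y(y^\eta-q^\eta)\le y^\eta(y-q)$. This proves (2.13).

*Step 4: contraction.* Choose $R\ge1$ with $\eta R^\eta/2>2(C_1+1)$. Then choose $0<\kappa\le\eta/2$ with $\kappa(C_1+1)<c(R)$. Put $V(q)=1+\kappa(qL)^\eta$ and $N(t)=(2C_\omega/\kappa)(t_0/t)^\kappa$. We claim that
$$Z(q)-Z(r)<N(t)\big(V(q)+V(r)\big),\qquad q,r\ge1,\quad t_0\le t\le1. \tag{2.14}$$
This holds at $t_0$ by (2.10). If it fails later, then, as $Z$ is bounded and $V$ tends to infinity, equality holds at a first time $t$ for some $q,r$. At that time the functions
$$U_1(z)=N(V(z)-V(q))-(Z(z)-Z(q)),\qquad U_2(z)=N(V(z)-V(r))+(Z(z)-Z(r))$$
are nonnegative on $[1,\infty)$, and $U_1+U_2=2NV\ge2N$. By (2.12) and (2.13),
$$\frac tN\,\partial_t\big(Z(q)-Z(r)\big)\le2\kappa C_1-2t\int_{q\vee r}^\infty k_0\,dz.$$
On the other hand,
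$$\frac tN\,\partial_t\big[N(V(q)+V(r))\big]\ge-2\kappa+\frac{\kappa\eta}2\big((q\vee r)L\big)^\eta.$$
The first bound is strictly smaller than the second. This follows from the choice of $R$ if $(q\vee r)L\ge R$, and from the choice of $\kappa$ otherwise. That is impossible at a first contact, so (2.14) holds.

*Step 5: conclusion.* Let $w=\Phi'(1)/\Phi(1)$, so that $\partial_tw=P'(1)<0$. For all the solutions considered, $w\ge1-M_2\ge1-CL$. At $t=1$ we have $1-w\ge\langle1-(1+x)e^{-x},\nu_1\rangle\ge2c_0$ for a constant $c_0>0$. So $w=1-c_0$ at exactly one time, which lies in $(t_1,1)$ for a constant $t_1>0$. We take $t_0<t_1$.

Let $u(\omega)$ be the value of $u$ at that time, and let $\Lambda^\omega(y)=\log(\Phi(y)/\Phi(1))$ there. The implicit function theorem gives $u'(\omega)=-\delta'(1)/Q'(1)$. Hence $\partial_\omega\Lambda^\omega$ is the function $g$ of Step 2 with $q=1$. By (2.11) and (2.14), $|\partial_\omega\Lambda^\omega|\le CC_\omega t_0^\kappa$ on $[1,2]$. Since $C_\omega$ is integrable, $|\Lambda^1-\Lambda^0|\le Ct_0^\kappa$ on $[1,2]$.

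Let $\varepsilon\downarrow0$. By Lemma 2.2 and iii) of Lemma 2.3, the solutions with $\omega=0,1$ converge to $\nu^0,\nu^1$. The times at which $w=1-c_0$ converge too, since $w$ is strictly decreasing. Call the limits $s_0,s_1$; they do not depend on $t_0$. Now let $t_0\downarrow0$. The transforms of $\nu^0_{s_0}$ and $\nu^1_{s_1}$ are then proportional on $[1,2]$, and hence everywhere by analyticity. Both have unit mass, so $\nu^0_{s_0}=\nu^1_{s_1}$.

Applied to the rescalings (2.7), this gives such pairs $s_0,s_1$ arbitrarily close to $0$. By iii) of Lemma 2.3 and continuity in time, $\nu^0=\nu^1$. $\square$

We define $\alpha$ by (1.6), and prove the second part of the main theorem first.

*Proof of ii) of Theorem 1.4.* Here $M_r,\Phi,P$ refer to $\nu_1^*$, so that $\alpha=1+\theta M_\gamma$. By self-similarity $M(t)=M_\gamma/t$. Since $-\Delta f(x,y)<f(y)$, we have $-M'<M^2$. Thus $M_\gamma>1$ and $\alpha>1+\theta$.

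Self-similarity turns (2.4) and (2.5) into
$$\frac{q\Phi'(q)}{\Phi(q)}=2-\alpha+\theta P(q),\qquad M_2=2\theta M_{1+\gamma}. \tag{2.15}$$
Letting $q\to\infty$ shows that $\alpha\le2$. If $\alpha=2$, then $\Phi$ is bounded, by (2.9) and (2.15). Using $y\ge q^\gamma(y-q)^\theta$ for $y>q$, we would get
$$\langle e^{-qx},\nu_1^*\rangle=\int_q^\infty\Phi'\,dy\le C\int_q^\infty P(y)\frac{dy}y\le Cq^{-\gamma}\langle e^{-qx},\nu_1^*\rangle,$$
which is false for large $q$. So $\alpha<2$, $\Phi$ is unbounded, and $\nu_1^*$ is not a point mass. Chebyshev's inequality $M_{1+\gamma}\le M_\gamma M_2$ is therefore strict, and (2.15) gives $\alpha>3/2$.

The exponent $\beta$ and the constant in i) of Lemma 2.3 can be chosen uniformly for $\gamma$ near a given value. By Lemmas 2.2 and 2.4, $x\nu_1^*$ is weakly continuous in $\gamma$. By (2.8), $M_\gamma$ is continuous too, and so is $\alpha$.

It remains to treat small $\theta$. Take the convex test function with $\varphi''=6(x\wedge R)$, for which $\Delta\varphi\le6xy(x\wedge R+y)$. By (2.2) and self-similarity,
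$$2\langle x^2(x\wedge R),\nu_1^*\rangle\le\langle x\varphi'-\varphi,\nu_1^*\rangle\le6\theta\langle x^{1+\gamma}(x\wedge R),\nu_1^*\rangle+6\theta M_{1+\gamma}M_2.$$
Since $x^{1+\gamma}=o(x^2)$, letting $R\to\infty$ gives $M_3<\infty$. Now take $\varphi=x^3$, and use (2.15) and $M_{2+\gamma}M_2\le M_3M_{1+\gamma}$:
$$2M_3=3\theta(M_{2+\gamma}+M_{1+\gamma}M_2)\le\tfrac32M_3+\tfrac32M_2^2 .$$
Let $\xi$ be a random variable such that $M_2\xi$ has law $x\nu_1^*(dx)$. We have shown that $\mathbb E\xi=1$ and $\mathbb E\xi^2\le3$. Hölder's inequality gives $\mathbb E\xi^\gamma\ge3^{-\theta}$. By the Paley–Zygmund inequality, at $q=1/M_2$,
$$1-q\Phi'/\Phi\ge\mathbb E\big[(1-(1+\xi)e^{-\xi})/\xi\big]\ge c_2,$$
where $c_2>0$ is an absolute constant. As $q\Phi'/\Phi$ is decreasing by (2.15),
$$\mathbb Ee^{-r\xi}=\Phi'(r/M_2)\le\frac{\Phi(r/M_2)}{r/M_2}\le r^{-c_2},\qquad r\ge1.$$
So $\mathbb E\xi^{-c_2/2}$ is bounded by an absolute constant, and Jensen's inequality gives $\mathbb E\xi^{-\theta}\le C^\theta$ for $\theta\le c_2/2$. By (2.15),
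$$\alpha-1=\frac{\mathbb E\xi^{-\theta}}{2\,\mathbb E\xi^\gamma}\le\frac{(3C)^\theta}2 .\qquad\square$$

*Proof of i) of Theorem 1.4.* We return to the solution $\nu_t$ given by the queue. We use the standard theory of regular variation [BGT, Chapter 1]. By Karamata's theorem $f(x)\sim x\bar G(x)/\gamma$, so $f$ is regularly varying with index $\gamma$ and $\tau_x$ with index $\theta$. Proposition 1.1 gives $\mu<\lambda_c<\infty$. Moreover $f_R\to x^\gamma$ locally uniformly, and (2.6) holds with some $b=x_0$.

We have $-\Delta f(x,y)\ge cf(x\wedge y)-f(x_0)$. With $n'=-nM$, this gives $(M+f(x_0)n)'\le-cM^2/2$. Since $M/n=\mathbb Ef(D_u)\ge\langle f,B\rangle$, it follows that $M(t)\le C_0/t$. The rescaled solutions (2.7) satisfy the same bound, and their initial transforms $R\Phi_0(q/R)$ tend to $q$. By Lemmas 2.2 and 2.4,
$$x\nu_s^{(R)}\to x\nu_s^*\quad\text{weakly as }R\to\infty,\text{ for every }s>0. \tag{2.16}$$

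We claim that $\tau_RM(\tau_R)=\langle f_R,\nu_1^{(R)}\rangle$ tends to $a:=\langle x^\gamma,\nu_1^*\rangle$. The sizes above $1/\varepsilon$ contribute at most $\varepsilon f_R(1/\varepsilon)\to\varepsilon^\theta$. For the sizes below $\varepsilon$, take $s=c\varepsilon^\theta$ with $c$ small. By (2.8) and (2.16), more than half of the mass of $\nu_s^{(R)}$ lies in $(0,\varepsilon)$ when $R$ is large. Apply Lemma 2.1 from time $s$, with $b=\varepsilon$ and $\varphi=f_R\wedge f_R(\varepsilon)$. It gives
$$\limsup_{R\to\infty}\langle f_R1_{(0,\varepsilon]},\nu_1^{(R)}\rangle\le C\varepsilon^{\theta\sigma}/s\le C\varepsilon^{\theta(\sigma-1)}.$$
The claim now follows from (2.16). Thus $tM(t)\to a$, and by (2.3), $n$ is regularly varying with index $-a$. Part ii) shows that $1<a<1/\theta$.

For $\lambda\ge\lambda_c$, (2.3) reads
$$\frac{\mu h(x)f(x)}{\bar G(x)\,n(\tau_x)}=\int_0^\infty\frac{n(\tau_xs)}{n(\tau_x)}\,\nu_s^{(x)}(1,\infty)\,ds. \tag{2.17}$$
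The integrand tends to $s^{-a}\nu_s^*(1,\infty)$ for all but countably many $s$, boundedly on compact subsets of $(0,\infty)$. Since $\nu_s^{(x)}(1,\infty)\le1$, Karamata's theorem bounds the upper limit of the integral over $s>K$ by $K^{1-a}/(a-1)$.

For small $s$ we use the second moment of $B$. By (2.5), $\nu_s^{(x)}(1,\infty)\le y(\tau_xs)/x$, where $y'=2f(y)$ and $y(0)=\mu b_2$. The function $y$ is regularly varying with index $1/\theta$, and $y(\tau_x)\asymp x$. By Karamata's theorem again, the upper limit of the integral over $s<\varepsilon$ is at most $C\varepsilon^{1+1/\theta-a}$.

So (2.17) has a finite positive limit, and
$$h(x)\sim\mathrm{const}\cdot\frac{n(\tau_x)}x .$$
The right side is regularly varying with index $-1-\theta a=-\alpha(\theta)$. $\square$
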